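# CLOSING FEEDBACK LOOPS BETWEEN BOUNDED-RATE DISCRETE-EVENT MODELS VIA RESULT CACHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Loosely coupled simulation models communicate through files, so a model in a feedback loop needs its input before that input exists. If random seeds cannot be fixed, fixed-point iteration can converge to the wrong answer. We show that result caching solves this problem for finite-horizon networks of black-box models that send finitely many types of messages to other models at bounded rates and read their input only at their own event times. Each model is run separately on Poisson test inputs, and the cached results are combined in a signed join. For any bounded performance measure, $n$ runs per model give mean squared error $O(1/n)$ and a central limit theorem. A model with peak inflow rate $\Lambda$ on a horizon $T$ contributes at most $e^{\Lambda T/2}$ to the limiting variance. When all links are two-way and only model runs are charged, the resulting worst-case efficiency is optimal among all adaptive procedures, up to a factor independent of the horizon and the run costs.

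## 1 INTRODUCTION

A loosely coupled composite model is assembled from existing simulation programs that read and write files. For two stochastic models in series, Haas (2014) showed that *result caching (RC)*, the storage and re-use of component outputs, can greatly improve efficiency. He identified mutually dependent models as a key open problem. For such models it is unclear how to obtain a valid estimate at all. Each program needs its entire input file before it starts, and in a feedback loop that file depends on what the program is about to write.

If the seed of every component can be fixed, one can rerun the components in turn until the files stop changing. This is waveform relaxation (Lelarasmee et al. 1982). As Haas points out, however, some components do not let the user set a seed. Every run is then a new replication, and iteration fails.

**Example 1** On the interval $[0,1)$, a hospital model $M_1$ discharges a patient after an exponential time with mean 1. On receiving a discharge, a community model $M_2$ returns the patient after another such time. In the true system, a patient is never readmitted without having been discharged. Now run the two models alternately with fresh randomness. From the second pass on, the input to $M_1$ contains a readmission with probability $1-2/e$. Independently, $M_1$ discharges nobody with probability $1/e$. The iteration is stationary from then on, and it gives the impossible event a probability of about $0.097$.

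We show that closed-loop performance can nevertheless be estimated at the canonical Monte Carlo rate, without ever connecting the models. The models must send messages at bounded rates, read their input only at their own event times, and send no messages to themselves. Their internal state and logic are arbitrary and unknown. Theorem 1 gives the rate, a central limit theorem (CLT), and the efficiency of any choice of replication fractions. Theorem 2 is a matching worst-case lower bound for networks with two-way links. Theorem 3 shows that the conditions on reading and on self-messages cannot be dropped.

The closest earlier methods come from uncertainty quantification. Amaral et al. (2014) and Liao and Willcox (2015) sample components offline and then reweight the samples. Sankararaman and Mahadevan (2012) and Ghoreishi and Allaire (2017) treat feedback using likelihoods and Gibbs sampling, respectively. These methods work with finite-dimensional interface variables and with random inputs that the analyst can set or observe. Here the randomness is hidden, and the interface is an event stream of unbounded dimension.

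In causal inference, Røysland (2011) and Rytgaard et al. (2022) estimate the behavior of one unknown event process under a *specified* feedback rule. The latter authors obtain the canonical rate under bounded-variation conditions. Li et al. (2015) give minimax bounds for the analogous discrete problem. In our problem every side of the loop is available only through samples, so no likelihood ratio can be evaluated. We know of no earlier canonical-rate result in this setting.

Our estimator is a multisample U-statistic (Hoeffding 1948), or product-form estimator (Kuntz et al. 2022), whose kernel is built on a sparse grid (Smolyak 1963). The use of U-statistics to reach the canonical rate for functionals of densities is classical (Bickel and Ritov 1988, Laurent 1996), and it requires smoothness. The main new observation is that causality supplies enough smoothness, provided that messages are matched *forward* in time and their order is preserved.

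## 2 RESULT CACHING FOR MUTUALLY DEPENDENT MODELS

Consider models $M_1,\dots,M_d$ on the time interval $[0,T)$ and a finite set $\mathcal E$ of *channels*, or message types. Each channel $e$ has a sender, a receiver, and a known *peak rate* $\lambda_e>0$. Let $\Lambda_{wv}$ be the sum of the peak rates from $M_w$ to $M_v$, and let $\Lambda_v=\sum_w\Lambda_{wv}$ be the *inflow rate* of $M_v$.

A *message* is a pair $(t,e)$ consisting of a time stamp and a channel. A *file* is a finite set of messages with distinct stamps. Its *word* is its sequence of channels in time order. A run of $M_v$ costs $c_v>0$. It takes a file $y$ on the incoming channels and returns a file $X_v(y,\omega_v)$ on the outgoing channels, together with a *report* $Z_v(y,\omega_v)$. The report can be anything, including a complete log. The randomness $\omega_v$ is independent across models and runs, and the user cannot control it. We assume the following.

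**A1 (Bounded rates)** The randomness $\omega_v$ consists of a random element $\xi_v$ and, for each outgoing channel $e$, an independent Poisson process of rate $\lambda_e$, whose points are called *channel ticks*. A message can be sent on $e$ only at a tick of $e$. The element $\xi_v$ determines a finite set of *private ticks*, whose size has finite exponential moments of all orders.

**A2 (Input is read at ticks)** At each of its ticks, and at time $T$, the model reads in order the channels of all unread messages with strictly earlier stamps. It does not see the stamps. The decision to send at a channel tick is a measurable function of $\xi_v$, the model's ticks so far (with their channels), and what it has read at each of them. The report is a measurable function of the same data at time $T$.

**A3 (No self-messages)** The sender and receiver of each channel are different.

By uniformization, A1 and A2 cover Markov jump models with bounded rates on arbitrary state spaces, provided that each incoming message acts on the state through a fixed transition kernel. The rates may depend on time in any measurable way. The assumptions also allow non-Markovian models and models that update their state on a fixed time grid.

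For a file $x$, write $x_v^{\rm in}$ and $x_v^{\rm out}$ for the messages to and from $M_v$. Deciding the channel ticks in time order shows that, almost surely, exactly one set $x^*$ of channel ticks satisfies

$$X_v\big((x^*)_v^{\rm in},\omega_v\big)=(x^*)_v^{\rm out},\qquad v=1,\dots,d. \tag{1}$$

This is the traffic that a tightly coupled simulation would produce. Let $Z^*$ be the corresponding vector of reports. We wish to estimate $\theta=E[f(x^*,Z^*)]$, where $f$ is measurable and $|f|\le1$. The function $f$ may use the exact time stamps.

**The caches.** Run $M_v$ independently $n_v$ times. In each run, the input $Y_v$ consists of independent Poisson processes of rate $\lambda_e/2$ on the incoming channels. Its density is

$$q_v(y)=e^{-\Lambda_vT/2}\prod_{(t,e)\in y}(\lambda_e/2).$$

Store the *record* $R_v=(Y_v,X_v,Z_v)$ of each run. The cache depends neither on $f$ nor on the logic of the other models, so it can serve every composite in which $M_v$ has the same channels and peak rates.

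**The join.** At level $\ell\ge0$, divide $[0,T)$ into $2^\ell$ equal half-open cells, arranged in a circle. With $I$ denoting an indicator, set

$$\kappa_\ell(t,u)=(2^\ell/T)\,I(u\text{ lies in the level-}\ell\text{ cell that follows the cell of }t).$$

Thus $\kappa_0=1/T$. Put $\delta_0=\kappa_0$ and $\delta_\ell=\kappa_\ell-\kappa_{\ell-1}$. For $t,u\in[0,T)^k$, define

$$K_L(t,u)=\sum_{|\ell|\le L}\ \prod_{i=1}^k\delta_{\ell_i}(t_i,u_i), \tag{2}$$

where $\ell$ ranges over vectors of nonnegative integers and $|\ell|=\sum_i\ell_i$. When $k=0$, set $K_L=1$. Let $k_L$ be the least $k$ with $k!\ge4^L$, so that $k_L=o(L)$.

Take one record from each cache. Let $x=X_1\cup\dots\cup X_d$, and let $t(x)$ be its vector of stamps. Set $H_L=0$ unless $|x|\le k_L$ and, for every $v$, the files $x_v^{\rm in}$ and $Y_v$ have the same word. In that case set

$$H_L(R_1,\dots,R_d)=\frac{f(x,Z_1,\dots,Z_d)}{\prod_vq_v(Y_v)}\sum_\pi K_L\big(t(x),u^\pi\big). \tag{3}$$

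Here $\pi$ ranges over all ways of pairing, for each $v$, the messages of $x_v^{\rm in}$ bijectively with the stamps of $Y_v$, regardless of channel. The stamp paired with message $i$ is $u_i^\pi$. Finally, let $n=\min_vn_v$ and $L=\lceil\frac23\log_2n\rceil$. The estimator is

$$\theta_n=\frac1{n_1\cdots n_d}\sum_{i_1,\dots,i_d}H_L(R_{1,i_1},\dots,R_{d,i_d}). \tag{4}$$

## 3 OPTIMIZING STATISTICAL EFFICIENCY

We use the asymptotic efficiency criterion of Glynn and Whitt (1992) and charge only for model runs. The work needed for the join is discussed in Section 5. Given replication fractions $\alpha_1,\dots,\alpha_d>0$ and a budget $c$, take $n_v=\lfloor c\,\alpha_v/\sum_w\alpha_wc_w\rfloor$, and call the resulting estimate $U(c)$. The following theorem is proved in Appendix A.

**Theorem 1** Suppose that A1–A3 hold and $|f|\le1$. Then, for all cache sizes,

$$E[(\theta_n-\theta)^2]\le C/n, \tag{5}$$

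where $C$ depends only on $d$, the channels, their peak rates, $T$, and the moment bounds in A1. Moreover, there are constants

$$0\le V_v\le e^{\Lambda_vT/2}, \tag{6}$$

not depending on $\alpha$, such that, as $c\to\infty$,

$$c\,E[(U(c)-\theta)^2]\to g(\alpha)\qquad\text{and}\qquad c^{1/2}[U(c)-\theta]\Rightarrow\sqrt{g(\alpha)}\,N(0,1), \tag{7}$$

where $g(\alpha)=\big(\sum_v\alpha_vc_v\big)\big(\sum_vV_v/\alpha_v\big)$.

By the Cauchy–Schwarz inequality, $\inf_\alpha g(\alpha)=\big(\sum_v\sqrt{c_vV_v}\big)^2$. If all $V_v$ are positive, the infimum is attained at $\alpha_v=\sqrt{V_v/c_v}$. Without any pilot runs, the choice $\alpha_v=e^{\Lambda_vT/4}/\sqrt{c_v}$ guarantees

$$g(\alpha)\le\Big(\sum_v\sqrt{c_v}\,e^{\Lambda_vT/4}\Big)^2. \tag{8}$$

Each exponent involves the traffic into a single model. For bounded costs and inflow rates, the limiting constant is therefore $O(d^2)$, however many loops the network has. The finite-sample constant $C$ can be much larger.

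Caching has a different role here than for models in series. The kernel $H_L$ has bias at most about $2^{-L}$ and second moment at most about $2^L$. If each record were used once, these bounds would give a mean squared error of about $4^{-L}+2^L/n$, which is at best $n^{-2/3}$. In the join, the large part of the variance is divided by $n^2$ instead of $n$.

## 4 LIMITS ON EFFICIENCY

We next ask whether a different method could avoid the exponential factor in (8). A *procedure* is told the channels, the peak rates, $f$, and an integer budget $c$. It chooses models and input files one at a time, adaptively and possibly at random, at total cost at most $c$. It then returns an arbitrary estimate $\hat\theta_c$. Fix $T$, the costs, and the link rates $\Lambda_{wv}$, and define

$$g^*=\inf_{\text{procedures}}\ \sup_{\text{networks},\,f}\ \limsup_{c\to\infty}\ c\,E[(\hat\theta_c-\theta)^2].$$

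The supremum is over all $|f|\le1$ and all networks that satisfy A1–A3 and have the given link rates. The number of channels is unrestricted.

**Theorem 2** Suppose that every link is two-way, that is, $\Lambda_{wv}>0$ if and only if $\Lambda_{vw}>0$. Then

$$\max_v\ \rho_v\,c_v\,e^{\Lambda_vT/2}\ \le\ g^*\ \le\ \Big(\sum_v\sqrt{c_v}\,e^{\Lambda_vT/4}\Big)^2,
\qquad
\rho_v=\prod_{w:\,\Lambda_{wv}>0}\Big(\frac{4\Lambda_{vw}}{4\Lambda_{vw}+\Lambda_{wv}}\Big)^2. \tag{9}$$

The lower bound for $v$ holds even if all models other than $M_v$ are known and free to run.

The two sides of (9) differ by a factor of at most $d^2/\min_v\rho_v$, which depends neither on $T$ nor on the costs. For two models with link rate $\lambda$ in each direction,

$$0.64\ \le\ \frac{g^*}{\max(c_1,c_2)\,e^{\lambda T/2}}\ \le\ 4 .$$

Since $\rho_v\to1$ as the outgoing rates of $M_v$ grow, the coefficient $e^{\Lambda_vT/2}$ cannot be replaced by any smaller function of $\Lambda_vT$.

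The exponent $\Lambda_vT/2$ is the order-two Rényi capacity of the Poisson processes with intensity at most $\Lambda_v$; see Nakiboğlu (2019) for such capacities. Our hard instances use on–off signals of the kind familiar from the Poisson channel (Wyner 1988).

The next result shows that the uniform rate (5) depends on both A2 and A3.

**Theorem 3** Let $T=1$ and let all peak rates equal 1. Consider procedures that make at most $n$ runs.

(a) Suppose that A3 is dropped. Over one-model networks with one channel and rate-one Poisson private ticks, every procedure has worst-case mean squared error at least a positive constant times $n^{-2/3}$.

(b) Suppose instead that reports may depend on the exact input stamps. Over two-model networks with one channel in each direction, every procedure has worst-case mean squared error at least $0.15$, for every $n$.

Theorems 2 and 3 are proved in Appendix B.

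## 5 POINT AND INTERVAL ESTIMATION

Let $\hat\psi_{v,i}$ be the average of $H_L$ over the tuples that contain $R_{v,i}$, and let $\hat V_v$ be the sample variance of $\hat\psi_{v,1},\dots,\hat\psi_{v,n_v}$. Remark 1 in Appendix A shows that $\hat V_v\to V_v$ in probability. If $g(\alpha)>0$, then

$$U(c)\pm z\Big(\sum_v\hat V_v/n_v\Big)^{1/2}$$

is an asymptotically valid confidence interval, where $z$ is the appropriate normal quantile. The same statistics, computed from pilot caches, estimate the optimal replication fractions.

Direct evaluation of (4) visits $n_1\cdots n_d$ tuples. This can be avoided when $d=2$, the cache sizes are comparable, and $f=f_1(X_1,Z_1)f_2(X_2,Z_2)$. Expand $K_L$ as a signed sum of products $\prod_i\kappa_{\ell_i}$ with $|\ell|\le L$. For each pair of words and each $\ell$, the contribution to (4) is an inner product of two weighted histograms, one per cache, each with at most $2^L$ cells.

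Because $k_L=o(L)$, there are only $2^{o(L)}$ choices of words and levels. A record with $m$ inputs requires at most $m!\,2^{o(L)}$ updates, and $E[m!\,I(m\le k_L)]=2^{o(L)}$ for Poisson $m$. In this case each cache therefore reduces to a synopsis of size $n^{2/3+o(1)}$, and the expected total work is $n^{1+o(1)}$.

## 6 CONCLUSION

Under A1–A3, mutually dependent models can be analyzed at the canonical rate from separately generated caches, with no seed control and no change to their code. For two-way networks we have also found the worst-case price, which is of order $\max_vc_ve^{\Lambda_vT/2}$. The method is thus suited to models that exchange few messages per run. When traffic is heavy, Theorem 2 shows that no general procedure is efficient, and a platform must ask its components for seeds or some other form of access.

We have not treated messages with real-valued attributes, messages sent at deterministic times, or steady-state measures, and we have not tested the method experimentally. The optimal exponent for networks with one-way links and the best test inputs for a particular network remain open.

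## A PROOF OF THEOREM 1

Rescale time so that $T=1$, and put $\Lambda=\sum_e\lambda_e$. Constants $C$ may depend on the quantities listed in Theorem 1 and on the parameters $A$ and $\beta$ below. Let $N$ and $N_0$ be the numbers of channel ticks and private ticks in $\omega=(\omega_1,\dots,\omega_d)$. For a channel tick $i$, let $b_i$ be the distance to the next tick of any model, or to 1 if there is none.

For a file $s$, put $\lambda(s)=\prod_{(t,e)\in s}\lambda_e$. The symbol $\int ds$ denotes summation over words and integration over ordered stamps. We use the multivariate Mecke formula (Last and Penrose 2017, Ch. 4) in the form

$$E\sum_sF(s,\omega)=\int\lambda(s)\,E[F(s,\omega+s)]\,ds. \tag{10}$$

The sum is over subsets of the ticks on channels into a given model, the integral is over files on those channels, and $\omega+s$ is $\omega$ with the ticks $s$ added.

**Lemma 1** For $A\ge1$ and $\beta\in(0,1)$, we have $E\big[A^{N+N_0}\prod_ib_i^{-\beta}\big]\le C$.

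*Proof.* Condition on the private ticks. They divide $[0,1)$ into at most $N_0+1$ intervals, on which the channel ticks form independent Poisson processes of rate $\Lambda$. By Dirichlet's integral, each interval contributes a factor of at most

$$B=\sum_{m\ge0}(A\Lambda)^m\int_{b_1+\dots+b_m\le1}\prod_ib_i^{-\beta}\,db=\sum_{m\ge0}\frac{[A\Lambda\,\Gamma(1-\beta)]^m}{\Gamma(1+m(1-\beta))}<\infty .$$

The expectation is therefore at most $E[A^{N_0}B^{N_0+1}]$, which is finite by A1. □

The next two lemmas concern only the kernel.

**Lemma 2** Let $t\in[0,1)^k$ and $0<b_i\le1-t_i$. Let $G:[0,1)^k\to[-1,1]$ be measurable. Suppose that, for each $i$ and all values of the other coordinates, $G$ is constant in $u_i$ on $[t_i,t_i+b_i)$. Set

$$a_\ell=\int\prod_i\delta_{\ell_i}(t_i,u_i)\,G(u)\,du .$$

Then $\sum_\ell a_\ell=G(t)$, and $\sum_\ell2^{\beta|\ell|}|a_\ell|\le\prod_i(Cb_i^{-\beta})$ for $\beta\in(0,1)$.

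*Proof.* If $2^{\ell_i}\ge4/b_i$, then $\kappa_{\ell_i}(t_i,\cdot)$ and $\kappa_{\ell_i-1}(t_i,\cdot)$ are probability densities supported in $[t_i,t_i+b_i)$. Integrating over $u_i$ gives $a_\ell=0$. In all cases $|a_\ell|\le2^k$, so summing a geometric series in each coordinate gives the bound. For large $J$, the sum over $\ell\in\{0,\dots,J\}^k$ telescopes to $\int\prod_i\kappa_J(t_i,u_i)G(u)\,du=G(t)$. □

**Lemma 3** (a) For every $t\in[0,1)^k$, $\int K_L(t,u)^2du\le4^k\binom{L+k}k^22^L$.

(b) The operator $(K_L\phi)(u)=\int K_L(t,u)\phi(t)\,dt$ on $L^2([0,1)^k)$ has norm at most $A_0^k$, where $A_0\ge1$ is an absolute constant. For each $\phi$, $K_L\phi\to\phi$ in norm as $L\to\infty$.

*Proof.* The sum (2) has $\binom{L+k}k$ terms, and $\|\delta_\ell(t,\cdot)\|_2\le2\cdot2^{\ell/2}$. This gives (a).

For (b), first take $k=1$. Let $Q_\ell$ average over level-$\ell$ cells, and let $S_\ell$ be rotation by $2^{-\ell}$. The operator with kernel $\kappa_\ell$ is $S_\ell Q_\ell=Q_\ell S_\ell$. Let $\Delta_\ell$ be the operator with kernel $\delta_\ell$. Let $D_0=Q_0$ and $D_j=Q_j-Q_{j-1}$ be the mutually orthogonal Haar projections.

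If $\phi$ is constant on level-$j$ cells and $\ell\ge j$, then $S_\ell\phi$ differs from $\phi$ only on a fraction $2^{j-\ell}$ of each cell, where it takes the value from the preceding cell. Hence $\|S_\ell\phi-\phi\|^2\le4\cdot2^{j-\ell}\|\phi\|^2$. Also $Q_\ell D_j=0$ for $\ell<j$. It follows that

$$\|\Delta_\ell D_j\|\le5\cdot2^{-(\ell-j)/2}I(\ell\ge j). \tag{11}$$

The adjoint of $\Delta_\ell$ is obtained by reversing the rotations, so $\|D_j\Delta_\ell\|$ obeys the same bound. Using the better of the two bounds, we get

$$\sum_\ell\|D_i\Delta_\ell D_j\|\le\sum_{\ell\ge\max(i,j)}5\cdot2^{-(\ell-\min(i,j))/2}\le18\cdot2^{-|i-j|/2}.$$

In dimension $k$, decompose $K_L$ into blocks using tensor products of the $D_j$. The block with multi-indices $(i,j)$ has norm at most $\prod_r(18\cdot2^{-|i_r-j_r|/2})$. The row and column sums of these bounds are at most $A_0^k$, with $A_0=105$. Schur's test gives the norm bound.

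If $\phi$ is a dyadic step function, then (11) shows that $\sum_\ell(\bigotimes_r\Delta_{\ell_r})\phi$ converges absolutely. Its partial sums over cubes are $(S_JQ_J)^{\otimes k}\phi$, which tend to $\phi$. Hence $K_L\phi\to\phi$. Dyadic step functions are dense, so the norm bound extends this to all $\phi$. □

We now integrate out the test inputs. Let $x$ be a set of channel ticks, and give each $i\in x$ a second stamp $u_i$. Let $y_v(x,u)$ be the file that has the word of $x_v^{\rm in}$ and whose stamps are the numbers $u_i$, $i\in x_v^{\rm in}$, in increasing order. (Tied stamps cause no difficulty, since the word fixes the reading order.) Put $m_v=|x_v^{\rm in}|$. The $m_v!$ permuted simplices tile the cube, so for bounded $\phi$ and $F$,

$$E\Big[\frac{I(Y_v\text{ has the word of }x_v^{\rm in})}{q_v(Y_v)}\,F(Y_v)\sum_\pi\phi(u^\pi)\Big]=\int_{[0,1)^{m_v}}F\big(y_v(x,u)\big)\phi(u)\,du, \tag{12}$$

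where $\pi$ ranges over the pairings for $M_v$.

**Lemma 4** For each $\beta\in(0,1)$, $|E[H_L]-\theta|\le C2^{-\beta L}$. Also $E[H_L^2]\le2^{L+o(L)}$, where the $o(L)$ term depends only on the channels and peak rates.

*Proof.* For each set $x$ of channel ticks, define

$$G_x(u)=f\Big(x,\big(Z_v(y_v(x,u),\omega_v)\big)_v\Big)\prod_vI\big(X_v(y_v(x,u),\omega_v)=x_v^{\rm out}\big).$$

Split $H_L$ according to the value of $x$ and apply (12) for every $v$. This gives

$$E[H_L\mid\omega]=\sum_{|x|\le k_L}\int K_L\big(t(x),u\big)G_x(u)\,du .$$

Moving $u_i$ within $[t_i,t_i+b_i)$ does not change the number of stamps that precede any tick. The words are fixed, so by A2 it does not change what any model reads. Thus Lemma 2 applies to $G_x$.

By the uniqueness in (1), $\sum_{|x|\le k_L}G_x(t(x))=f(x^*,Z^*)I(|x^*|\le k_L)$. Therefore

$$|E[H_L]-\theta|\le P(N>k_L)+2^{-\beta L}E\prod_i\big(1+Cb_i^{-\beta}\big).$$

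The last expectation is at most $C$ by Lemma 1. Also $P(N>k_L)\le\Lambda^{k_L}/k_L!\le C2^{-L}$. This proves the first assertion.

For the second, apply the Cauchy–Schwarz inequality to the sum over $\pi$, and then use (12). Since $q_v$ depends only on the word,

$$E[H_L^2\mid\omega]\le\sum_{|x|\le k_L}\ \prod_v\frac{m_v!}{q_v(x_v^{\rm in})}\int K_L\big(t(x),u\big)^2du .$$

The ticks on channels into different models are independent. By (10), the expected number of sets $x$ with prescribed incoming words is $\prod_v\lambda(x_v^{\rm in})/m_v!$. There are at most $|\mathcal E|^k$ tuples of words of total length $k$. Lemma 3(a) now gives

$$E[H_L^2]\le e^{\Lambda/2}\,2^L\sum_{k\le k_L}(8|\mathcal E|)^k\binom{L+k}k^2,$$

which is $2^{L+o(L)}$ because $k_L=o(L)$. □

The central step is to show that the projections $\psi_{v,L}=E[H_L\mid R_v]$ stay bounded in mean square. Suppose that $M_v$ is removed and the other models, still connected to each other, are fed a fixed file $o$ in place of its output. By (10), the file that they send to $M_v$ has density

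$$p_v(s\mid o)=\lambda(s)\,P(\text{with the ticks }s\text{ added, they send exactly }s).$$

Set $W_v=p_v(Y_v\mid X_v)/q_v(Y_v)$.

**Lemma 5** We have $E[\psi_{v,L}^2]\le C$ for all $L$. As $L\to\infty$, $\psi_{v,L}$ converges in mean square to a function $\psi_v$ of $R_v$ with $|\psi_v|\le W_v$.

*Proof.* Let $E'$ denote expectation over the $\omega_w$ with $w\ne v$. For a value $z$ of the report, obtain $G_{x,z}$ from $G_x$ by deleting the indicator for $M_v$ and replacing the report of $M_v$ by $z$. This is a function of the $u_i$ with $i\in x\setminus x_v^{\rm in}$. Lemma 2 applies to it, and we call its coefficients $a_\ell(x,z)$. Define

$$F_{j,L}(s;o,z)=\lambda(s)\,E'\Big[\sum_x\ \sum_{|\ell|=j}a_\ell(x,z)\Big].$$

The bracket is evaluated with the ticks $s$ added, and the sum is over $x$ with $x_v^{\rm in}=s$, $x_v^{\rm out}=o$, and $|x|\le k_L$. Define $F_{j,\infty}$ in the same way, without the restriction on $|x|$.

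Let $K_r$ act on functions of files one word at a time, by extending them symmetrically from the simplex to the cube. Since $K_r$ commutes with permutations of the coordinates, Lemma 3(b) remains true for this action.

To compute $\psi_{v,L}$, apply (12) to every $Y_w$ with $w\ne v$. Then group the terms of (2) by the total level $j$ of the messages not addressed to $M_v$. By A3, the ticks on channels into $M_v$ are independent of $(Y_v,\omega_v)$, so (10) applies to the sum over $x_v^{\rm in}$. The sum over pairings for $M_v$ turns the resulting integral over the simplex into one over the cube. We obtain

$$\psi_{v,L}=\frac1{q_v(Y_v)}\sum_{j\le L}\big(K_{L-j}F_{j,L}(\cdot\,;X_v,Z_v)\big)(Y_v). \tag{13}$$

The arguments $X_v$ and $Z_v$ depend on $Y_v$, but only in finitely many ways. Let $N_v$ be the total number of ticks of $M_v$. Given $\omega_v$ and a word of length $m$, the pair $(X_v,Z_v)$ is determined by the distribution of $m$ stamps among $N_v+1$ intervals. It therefore takes at most $2^{N_v+m}$ values. Let $\mathcal O(s)$ be the list of these values for the word of $s$, and define

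$$\|F\|_*^2=E\int\frac{A_0^{2|s|}}{q_v(s)}\sum_{(o,z)\in\mathcal O(s)}F(s;o,z)^2\,ds .$$

Suppose that $\|F\|_*<\infty$, and consider the random variable

$$\big(K_rF(\cdot\,;X_v,Z_v)\big)(Y_v)\big/q_v(Y_v). \tag{14}$$

Bound its square by the sum over $\mathcal O(Y_v)$, and apply Lemma 3(b) for each $\omega_v$, each word, and each $(o,z)$. This shows that (14) has root mean square at most $\|F\|_*$. The same argument applied to $K_rF-F$, with dominated convergence, shows that (14) tends in mean square to $F(Y_v;X_v,Z_v)/q_v(Y_v)$ as $r\to\infty$.

Put $\Phi(\omega)=\prod_i(1+Cb_i^{-1/4})$. By Lemma 2, for all $L\le\infty$ and $(o,z)\in\mathcal O(s)$,

$$|F_{j,L}(s;o,z)|\le\bar F_j(s):=2^{-j/4}\lambda(s)\,E'[\Phi(\omega+s)].$$

Note that $\lambda(s)/q_v(s)=e^{\Lambda_v/2}2^{|s|}$. Jensen's inequality, then (10), and then Lemma 1 with $\beta=1/2$ give

$$\begin{aligned}
\|\bar F_j\|_*^2&\le2^{-j/2}e^{\Lambda_v/2}\int\lambda(s)\,(4A_0^2)^{|s|}\,E\big[2^{N_v}\Phi(\omega+s)^2\big]\,ds\\
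&\le2^{-j/2}e^{\Lambda_v/2}\,E\big[2^{N+N_0}(1+4A_0^2)^N\Phi(\omega)^2\big]\ \le\ C2^{-j/2}.
\end{aligned}$$

Summing over $j$ in (13) proves the uniform bound. By dominated convergence, $\|F_{j,L}-F_{j,\infty}\|_*\to0$ for each $j$. Hence $\psi_{v,L}$ converges in mean square to

$$\psi_v=\sum_jF_{j,\infty}(Y_v;X_v,Z_v)\big/q_v(Y_v).$$

By Lemma 2, $\sum_\ell a_\ell(x,z)$ is the value of $G_{x,z}$ at the true stamps. This value vanishes unless $x$ is the unique traffic generated when the other models are fed $o$, and it is then at most 1 in absolute value. Thus $|\sum_jF_{j,\infty}(s;o,z)|\le p_v(s\mid o)$. □

**Lemma 6** $E[W_v^2]\le e^{\Lambda_v/2}$.

*Proof.* For fixed $o$, the messages sent to $M_v$ form a point process with a conditional intensity $\mu_e(t)\in[0,\lambda_e]$ on each incoming channel. Specifically, $\mu_e(t)/\lambda_e$ is the probability that a tick of $e$ at time $t$ would produce a message, given the messages sent to $M_v$ before $t$. By A2, it depends only on those messages and on the part of $o$ before $t$. The density of a point process with this conditional intensity is

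$$p_v(y\mid o)=\prod_{(t,e)\in y}\mu_e(t)\ \exp\Big(-\sum_e\int_0^1\mu_e(t)\,dt\Big)$$

for almost every $y$ (Daley and Vere-Jones 2003, Sections 7.2–7.3). Given $\omega_v$, the file $X_v$ takes finitely many values, so we may substitute $y=Y_v$ and $o=X_v$.

The part of $X_v$ before $t$ is determined by $\omega_v$ and the part of $Y_v$ before $t$. Given $\omega_v$, the substituted $\mu_e$ is therefore predictable with respect to $Y_v$. With $\nu_e=\lambda_e/2$,

$$W_v^2=\bigg[\prod_{(t,e)\in Y_v}\frac{\mu_e(t)^2}{\nu_e^2}\ \exp\Big(-\sum_e\int_0^1\Big(\frac{\mu_e^2}{\nu_e}-\nu_e\Big)dt\Big)\bigg]\exp\Big(\sum_e\int_0^1\frac{(\mu_e-\nu_e)^2}{\nu_e}\,dt\Big).$$

The bracket is the likelihood ratio that changes the intensity of $Y_v$ from $\nu_e$ to the bounded predictable intensity $\mu_e^2/\nu_e$. It has mean 1 (Brémaud 1981, Ch. VI). Since $|\mu_e-\nu_e|\le\nu_e$, the last factor is at most $e^{\Lambda_v/2}$. □

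*Proof of Theorem 1.* Write $H_L=\sum_{S\subseteq\{1,\dots,d\}}H_{L,S}$ for the Hoeffding decomposition, in which $H_{L,S}$ depends on the records in $S$ and has mean zero in each of them. The averages of these terms over the caches are orthogonal, and the average of $H_{L,S}$ has second moment $E[H_{L,S}^2]/\prod_{v\in S}n_v$. Hence

$$\theta_n-\theta=\sum_v\frac1{n_v}\sum_{i=1}^{n_v}\big(\psi_{v,L}(R_{v,i})-E[H_L]\big)+r_n, \tag{15}$$

where Lemma 4 with $\beta=15/16$ gives

$$E[r_n^2]\le(E[H_L]-\theta)^2+E[H_L^2]/n^2\le Cn^{-5/4}.$$

The uniform bound in Lemma 5 now yields (5).

By Lemmas 4 and 5, $E[\psi_v]=\theta$. Set $V_v=\mathrm{Var}[\psi_v]$. Then (6) follows from Lemmas 5 and 6. Replacing $\psi_{v,L}-E[H_L]$ by $\psi_v-\theta$ in (15) introduces an error with second moment $\sum_v\mathrm{Var}[\psi_{v,L}-\psi_v]/n_v=o(1/n)$. Apart from this error and $r_n$, the right side of (15) is a sum of independent sample means with variances $V_v/n_v$. The ordinary CLT gives (7). □

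**Remark 1** Given $R_{v,i}$, the statistic $\hat\psi_{v,i}$ has mean $\psi_{v,L}(R_{v,i})$. By the same decomposition, its conditional variance is at most $E[H_L^2\mid R_{v,i}]/n$. Lemmas 4 and 5 then give $E[(\hat\psi_{v,i}-\psi_v(R_{v,i}))^2]\to0$. By the law of large numbers, $\hat V_v\to V_v$ in probability.

**Remark 2** The test rates $\lambda_e/2$ may be replaced by any $\nu_e>0$, with changes only to the constants. If $\mu_e$ always lies within $\varepsilon_e$ of $\nu_e$, the proof of Lemma 6 gives $V_v\le\exp\big(T\sum_e\varepsilon_e^2/\nu_e\big)$, where the sum is over the channels into $M_v$. Weak feedback thus gives a small limiting variance even when traffic is heavy.

## B PROOFS OF THEOREMS 2 AND 3

*Proof of Theorem 2.* The upper bound is (8). For the lower bound, fix $v$ and divide $[0,T)$ into $J$ equal slots. Call an element of $\{0,1,2,3\}^J$ a *key*. For each neighbor $w$, split the link from $M_v$ to $M_w$ into $4^J$ channels of equal rate, one per key. Every other link has a single channel.

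On the link to $M_w$, model $M_v$ sends only at the first tick $\tau_w$. The channel of this tick is a uniformly distributed key $\eta_w$, independent of $\tau_w$. If there is no tick, $\eta_w$ is drawn uniformly using $\xi_v$. Once $M_w$ has read its first key $\eta$, it sends to $M_v$ at every tick of that link that lies in a slot $j$ with $\eta(j)=0$. No other messages are sent.

Give $M_v$ Poisson private ticks of rate $r$. For each message from $M_w$, it marks the slot that contains the next private tick, if there is one. Let $B_w$ be the set of slots so marked, and put

$$h=\prod_w2^{|B_w|}\,I\big(\eta_w(j)=0\text{ for all }j\in B_w\big).$$

Then $0\le h\le2^{dJ}$. The report $Z_v\in\{-1,1\}$ has conditional mean $\gamma h$, where $|\gamma|\le\gamma_0<2^{-dJ}$. These networks satisfy A1–A3. With $f=Z_v$, we have $\theta=\gamma\bar h$, where $\bar h$ is the closed-loop mean of $h$.

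We first bound $\bar h$ from below. As $r\to\infty$, with probability tending to one, each $B_w$ is the set of slots in which $M_w$ sends. These limiting sets are independent across $w$, and the indicators in $h$ equal 1 on them. Given $\tau_w$, each slot lying entirely after $\tau_w$ belongs to the set independently, with probability $(1-e^{-\Lambda_{wv}T/J})/4$. It therefore multiplies the conditional mean of $h$ by $1+(1-e^{-\Lambda_{wv}T/J})/4$. Regard $\tau_w$ as exponential with rate $\Lambda_{vw}$ on $[0,\infty)$. Fatou's lemma gives

$$\liminf_{J\to\infty}\lim_{r\to\infty}\bar h\ \ge\ \prod_wE\big[e^{\Lambda_{wv}(T-\tau_w)/4}\big]=\sqrt{\rho_v}\;e^{\Lambda_vT/4}. \tag{16}$$

In a run on a fixed input file, by contrast, the sets $B_w$ depend only on that file and the private ticks. They are independent of the keys, so

$$E[h^2]=E\Big[\prod_w4^{|B_w|}4^{-|B_w|}\Big]=1$$

for every input.

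Reveal $h$ to the procedure after each run of $M_v$. The likelihood of all observations, relative to $\gamma=0$, is then $\prod_i(1+\gamma h_iZ_i)$, where the product is over at most $c/c_v$ runs of $M_v$. The scores of these runs are martingale differences, each with conditional variance at most $\iota=(1-\gamma_0^24^{dJ})^{-1}$. The total Fisher information is thus at most $\iota c/c_v$.

Take a smooth prior density on a subinterval of $[-\gamma_0,\gamma_0]$ that vanishes at the endpoints and has finite Fisher information $I_0$. The van Trees inequality (Gill and Levit 1995) states that the prior average of the mean squared error is at least

$$\frac{\bar h^2}{\iota c/c_v+I_0}. \tag{17}$$

Let $a<c_v\bar h^2/\iota$, and suppose that $\limsup_cc\,E_\gamma[(\hat\theta_c-\theta)^2]<a$ for every $\gamma$. The sets

$$\{\gamma:\ c\,E_\gamma[(\hat\theta_c-\theta)^2]\le a\text{ for all }c\ge m\},\qquad m=1,2,\dots,$$

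then cover $[-\gamma_0,\gamma_0]$, and they are closed by Fatou's lemma. By Baire's theorem, one of them contains an interval. A prior on that interval contradicts (17) for large $c$.

So some fixed $\gamma$ has upper limit at least $a$, and $g^*\ge c_v\bar h^2/\iota$. Let $\gamma_0\to0$ and apply (16). Only $M_v$ depends on $\gamma$, which proves the last assertion of the theorem. □

*Proof of Theorem 3.* (a) The model sends only at its first channel tick $\tau$. Let $\sigma$ be the next private tick, and let $\varepsilon=n^{-1/3}/2$. Let $h$ indicate that these ticks exist, that $\sigma\le\tau+\varepsilon$, and that the first input stamp lies in $[\tau,\sigma)$. Since $\tau$ and $\sigma$ are ticks, A2 allows the model to compute $h$. The report $Z\in\{-1,1\}$ has conditional mean $\gamma h$ with $\gamma=\pm1/2$, and $f=Z$.

In the closed loop the first input stamp is $\tau$, so the two values of $\theta$ differ by at least a constant times $\varepsilon$. In a run whose first input stamp is $y$,

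$$|E[Z\mid\tau]|\le\tfrac12\,\varepsilon\,I(y-\varepsilon<\tau\le y).$$

The density of $\tau$ is at most 1, so the Kullback–Leibler divergence between the two laws of a run is $O(\varepsilon^3)$ for every input. By the chain rule, the divergence after $n$ adaptive runs is $O(n\varepsilon^3)=O(1)$. Two laws at bounded divergence cannot be distinguished with error probability below a positive constant (Tsybakov 2009, Theorem 2.2). One of the two networks therefore has mean squared error at least a constant times $\varepsilon^2$.

(b) Each model $M_v$ sends only at its first tick $\tau_v$. Divide $[0,1)$ into $J$ equal slots, write $[t]$ for the slot of $t$, and let $S$ be a $J\times J$ array of signs. If its first input stamp is $y$, then $M_1$ reports $S([\tau_1],[y])$ and $M_2$ reports $\gamma S([y],[\tau_2])$, where $\gamma=\pm1$. A model with no tick or no input reports 0. For $f=Z_1Z_2$, we have $\theta=\gamma(1-1/e)^2$ for every $S$.

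Choose $S$ uniformly at random. In each run, either the row or the column of the entry consulted is drawn afresh, and takes any given value with probability at most $1/J$. So the probability that some entry is consulted twice is at most $n^2/J$. Until that happens, the nonzero reports are independent fair signs, whatever $\gamma$ is. The two laws of the observations are thus within total variation distance $2n^2/J$.

The mean squared error, averaged over $S$ and $\gamma$, is therefore at least $(1-2n^2/J)(1-1/e)^4$. This exceeds $0.15$ for large $J$. □
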